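\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\SVIP}{SVIP}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Generalized Ordinal Nash Games: Maximal Domains of Existence}
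\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A generalized ordinal Nash game is known to have an equilibrium when each player satisfies suitable continuity and convexity assumptions. We determine how far such player-by-player assumptions can be weakened. Among players whose best reply maps have closed graphs, the maximal classes that contain the classical players and guarantee an equilibrium are in bijection with the Morava $K$-theories. If strategies have at most $n$ coordinates, $n\geq2$, the theory of finite height $h\geq1$ at the prime $p$ is needed exactly when $2p^h\leq n$. We also characterize the players who admit a variational reformulation.
\end{abstract}

\section{Introduction and Motivation}

The existence theorems of Debreu~\cite{Debreu}, Arrow and Debreu~\cite{AD}, and Shafer and Sonnenschein~\cite{SS} have a common form. Each describes a class of players, and asserts that every game whose players are drawn from that class has an equilibrium. Bueno, Cotrina and Garc\'ia~\cite{BCG} obtained a theorem of this form for preferences given by binary relations. They replace each preference by its normal cone map and solve a quasivariational inequality. Since this is done one player at a time, two questions arise. Which players can be replaced by a variational inequality? And which are the largest classes of players, variational or not, for which an existence theorem holds?

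The second question has more than one answer. Let two players choose $x$ and $y$ in the unit disc of $\C$, with respective utilities
\begin{equation}\label{eq:intro}
-|x^2+y|\qquad\text{and}\qquad |y|^2+\re(\bar y x^2).
\end{equation}
An equilibrium would satisfy $|y|=1$ and $y=x^2=-y$, so there is none. Nevertheless, we will see that any number of players of either one of these two kinds can be added to those of~\cite{BCG} without losing existence.

We answer both questions for players whose best reply maps have closed graphs. To each player we attach the inclusion of a large sphere of strategies into the complement of that graph. The player has a variational reformulation if, and only if, this map has a left homotopy inverse. A class containing the classical players guarantees equilibria if, and only if, a single Morava $K$-theory detects the maps of all its members. Here rational and mod $p$ homology count as the theories of height $0$ and $\infty$. This yields the complete list of maximal classes in every dimension (Theorem~\ref{thm:main}). For scalar strategies the variational approach is exhaustive. In dimensions two and three ordinary homology suffices. From dimension four on, there are existence theorems that ordinary homology does not detect, and Corollary~\ref{cor:quadratic} gives one with explicit quadratic utilities.

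The closest earlier existence results use ordinary homology. They include the fixed point theorem for acyclic-valued maps~\cite{EM}, on which~\cite{Debreu} rests, and the spanning property of Simon, Spie\.z and Toru\'nczyk~\cite{SST}. Essential projections, and their dependence on the coefficients, appear in Mertens' theory of stable equilibria~\cite{Mertens}, and Govindan and Wilson~\cite{GW} use stably essential maps for a related refinement. Holszty\'nski~\cite{Hol} studied the failure of coincidence properties under products. Another line of work relaxes continuity, see~\cite{HY,Reny}. It allows best reply graphs that are not closed, which we do not treat. The idea of asking for maximal classes is borrowed from results such as~\cite{GS} on markets for indivisible goods. Our main external tool is the nilpotence theorem of Devinatz, Hopkins and Smith~\cite{DHS,HS}. We are not aware of an earlier use of it in game theory.

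Section~\ref{sec:prel} defines the classes of games under study. Section~\ref{sec:main} contains the necessary and sufficient conditions, the classification, and the existence result for utility functions.

\section{Preliminaries}\label{sec:prel}

In order to speak of the same player in different games, we let the rivals act through a parameter $w$, called the signal. A \emph{type} is a list $\tau=(W,X,K,\succeq)$. Here $W\subset\R^m$ and $X\subset\R^n$ are non-empty compact convex sets, $K:W\tos X$ is the constraint map, and $\succeq$ is a binary relation on $W\times\R^n$ with asymmetric part $\succ$. We call $n\geq1$ the \emph{dimension} of $\tau$. Put
\begin{align*}
U^s(w,x)&=\{y\in\R^n:(w,y)\succ(w,x)\},\\
\Gamma_\tau&=\{(w,x)\in W\times X:\ x\in K(w),\ U^s(w,x)\cap K(w)=\emptyset\}.
\end{align*}
Our only standing assumption, which is part of the definition of a type, is that the \emph{best reply graph} $\Gamma_\tau$ is closed. This holds if $K$ is continuous with closed values and $U^s$ has an open graph.

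A \emph{game} consists of a finite set of players $\nu$, with types $\tau_\nu$, and of continuous signal maps $g_\nu:X_{-\nu}\to W_\nu$, where $X_{-\nu}=\prod_{j\neq\nu}X_j$. Several players may have the same type. A profile $\hat x$ is a \emph{generalized Nash equilibrium} if
\[
(g_\nu(\hat x^{-\nu}),\hat x^\nu)\in\Gamma_{\tau_\nu}\quad\text{for all }\nu.
\]
Taking $W_\nu=X_{-\nu}$ and $g_\nu$ the identity gives the usual definition.

The \emph{imitator} is the type with $W=X=[-1,1]$, $K\equiv X$ and utility $-(x-w)^2$. A \emph{domain of existence} is a set $\D$ of types that contains the imitator and is such that every game with types in $\D$ has a generalized Nash equilibrium.

We call a type \emph{variational} if there are a continuous map $L:W\tos\R^n$ and an upper hemicontinuous map $T:W\times\R^n\tos\R^n$, both with non-empty compact convex values, such that $\Gamma_\tau$ contains the set
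\[
\SVIP(T,L)=\{(w,x):x\in L(w),\ \exists\,x^*\in T(w,x)\ \forall\,y\in L(w),\ \inner{x^*}{y-x}\geq0\}.
\]

\begin{remark}\label{rem:classical}
The classical players are variational types.

(a) Assume the hypotheses of~\cite[Theorem~3.6]{BCG}: $K$ is continuous with non-empty closed convex values, and $U^s$ is lower hemicontinuous with open convex values. Each point of $U^s(w,x)$ is interior to a simplex with vertices in $U^s(w,x)$, and nearby values of $U^s$ contain nearby simplices. So $U^s$ has an open graph and $\Gamma_\tau$ is closed. Take $L=K$ and
\[
T(w,x)=\conv\{x^*\in S^{n-1}:\inner{x^*}{y-x}\leq0\text{ for all }y\in U^s(w,x)\}.
\]
This map has the required properties by~\cite[Proposition~3.4]{BCG}. If $y\in U^s(w,x)$, openness gives $\inner{x^*}{y-x}<0$ for all $x^*\in T(w,x)$. Hence $\SVIP(T,L)\subset\Gamma_\tau$.

(b) Suppose that $\Gamma_\tau$ contains the graph of an upper hemicontinuous map $\Phi:W\tos X$ with non-empty compact convex values. Then $L\equiv X$ and $T(w,x)=x-\Phi(w)$ work. By Berge's theorem, this covers continuous utilities that are quasiconcave in $x$, with $K$ as in~(a). In particular it covers the imitator.
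\end{remark}

\section{Topological Approach}\label{sec:main}

We begin with the facts from algebraic topology that will be used. Let
\[
\Lambda=\{0\}\cup\{(p,h):p\text{ prime},\ h\in\{1,2,\dots,\infty\}\}.
\]
For each $p$, regard the points $(p,h)$ as a sequence converging to $(p,\infty)$. We topologize $\Lambda$ as the one-point compactification of the disjoint union of these convergent sequences, with $0$ as the added point. Thus $\Lambda$ is compact.

To $\lambda\in\Lambda$ corresponds a homology theory $E=E(\lambda)$. It is rational homology for $\lambda=0$, mod $p$ homology for $\lambda=(p,\infty)$, and the Morava $K$-theory $K(h)$ at the prime $p$ for $\lambda=(p,h)$ with $h<\infty$. The theory $K(1)$ is a summand of mod $p$ complex $K$-theory. We need only the following properties, for which see~\cite{HS,Ravenel,Wurgler}.

\begin{enumerate}
\item[(K1)] The coefficient ring $E_*$ is a graded field, namely $\Q$, $\F_p$, or $\F_p[v^{\pm1}]$ with $v$ of degree $2p^h-2$. There are natural isomorphisms $\tilde E_*(Y\wedge Y')\cong\tilde E_*(Y)\otimes_{E_*}\tilde E_*(Y')$ and $\tilde E^*(Y)\cong\operatorname{Hom}_{E_*}(\tilde E_*(Y),E_*)$.
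\item[(K2)] Complex vector bundles have natural multiplicative Thom classes in $E$. One has $E^*(\CP^N)=E^*[t]/(t^{N+1})$, where $t$ is the Euler class of the tautological bundle $\gamma$. For a prime $p$, the Euler class $[p](t)$ of $\gamma^{\otimes p}$ is a unit times $t^d$, where $d=p^h$ if $\lambda=(p,h)$, and $d=1$ for all other $\lambda$. Here $p^\infty=\infty$ and $t^\infty=0$.
\item[(K3)] For $h<\infty$, the connective cover $k(h)$ of $K(h)$ lies in a cofibre sequence $\Sigma^{2p^h-2}k(h)\to k(h)\to H\F_p$. The maps from $k(h)$ to $K(h)$ and to $H\F_p$ preserve units.
\item[(K4)] (Nilpotence theorem, \cite[Theorem~3]{HS}.) Let $f$ be a map from a finite spectrum to a $p$-local spectrum. If $f$ induces zero in $E(0)$ and in $E(p,h)$ for all $1\leq h\leq\infty$, then some smash power $f^{\wedge j}$ is null.
\end{enumerate}

Let $f:S^k\to Y$ be a pointed map, where $Y$ has the homotopy type of a CW complex. We say that $f$ is \emph{stably null} if some suspension of $f$ is null-homotopic. The \emph{support} of $f$ is
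\[
\sigma(f)=\{\lambda\in\Lambda: f\text{ induces a non-zero map in reduced }E(\lambda)\text{-homology}\}.
\]
The next proposition is a standard consequence of the facts above. We include its proof for completeness.

\begin{proposition}\label{prop:support}
For maps $f,f'$ as above:
\begin{enumerate}
\item $\sigma(f\wedge f')=\sigma(f)\cap\sigma(f')$;
\item $\sigma(f)$ is closed in $\Lambda$;
\item if $\sigma(f)=\emptyset$, then $f^{\wedge j}$ is stably null for some $j$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows from (K1), since a tensor product of linear maps over a graded field vanishes only if a factor does.

For a finite complex $Z$, let $r_Z(\lambda)$ be the dimension of $\tilde E_*(Z)$ over $E_*$. If $2p^h-1>\dim Z$, the Atiyah--Hirzebruch spectral sequence collapses for degree reasons, so $r_Z(p,h)=r_Z(p,\infty)$. Also $r_Z(p,\infty)=r_Z(0)$ for all but finitely many $p$. Thus $r_Z$ is locally constant on $\Lambda$. If $Y$ is finite and $Z$ is the mapping cone of $f$, then $\lambda\in\sigma(f)$ exactly when $r_Z(\lambda)=r_Y(\lambda)-1$. So $\sigma(f)$ is closed in this case. In general, a homology class vanishes in a CW complex if and only if it vanishes in some finite subcomplex. Hence $\sigma(f)$ is an intersection of closed sets.

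Finally, let $\sigma(f)=\emptyset$, and let $o_j$ be the order of the stable homotopy class of $f^{\wedge j}$. Apply (K4) to $f$ followed by localization at $p$. It shows that, for each prime $p$, some $o_j$ is finite and prime to $p$. Moreover, $o_{j+1}$ divides $o_j$ whenever $o_j$ is finite. Therefore $o_j=1$ for large $j$.
\end{proof}

We now attach a map to each player. Given non-empty compact convex sets $W$ and $X\subset\R^n$, and a closed set $\Gamma\subset W\times X$, consider
\[
C^\infty=W\times(\R^n\setminus X),\qquad C=(W\times\R^n)\setminus\Gamma,\qquad \beta:C^\infty\hookrightarrow C.
\]
Both spaces are open subsets of a convex set. So they are absolute neighbourhood retracts and have the homotopy type of CW complexes. Since $X$ is convex, $C^\infty\simeq S^{n-1}$, and we regard $\beta$ as a map from this sphere, with any base point. For a type $\tau$ we take $\Gamma=\Gamma_\tau$, and write $\beta_\tau$ and $\sigma(\tau)=\sigma(\beta_\tau)$.

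\begin{proposition}\label{prop:product}
Let $\beta_i$ be the map of $(W_i,X_i,\Gamma_i)$, for $i=1,\dots,k$. The map $\beta$ of $(\prod W_i,\prod X_i,\prod\Gamma_i)$ is, up to homotopy equivalence, $\Sigma^{k-1}(\beta_1\wedge\dots\wedge\beta_k)$.
\end{proposition}
\begin{proof}
It suffices to treat $k=2$. Put $M_i=W_i\times\R^{n_i}$. Then $C$ is the union of the open sets $C_1\times M_2$ and $M_1\times C_2$, whose intersection is $C_1\times C_2$. So $C$ is equivalent to the corresponding homotopy pushout. As the $M_i$ are contractible, this is the join $C_1*C_2\simeq\Sigma(C_1\wedge C_2)$. The same argument applies to $C^\infty$, and the equivalences are natural with respect to the inclusions $C_i^\infty\subset C_i$.
\end{proof}

The rest of the section has three parts. We first express the existence of equilibria through the maps $\beta_\tau$, then list the maximal domains, and finally return to utility functions.

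\subsection{Sufficient and Necessary Conditions}

Our first result describes the reach of the variational approach.

\begin{theorem}\label{thm:variational}
A type $\tau$ of dimension $n$ is variational if, and only if, there is a continuous map $\rho:C\to S^{n-1}$ such that $\rho\circ\beta_\tau$ is a homotopy equivalence. In that case $\sigma(\tau)=\Lambda$.
\end{theorem}
\begin{proof}
Suppose that $\SVIP(T,L)\subset\Gamma_\tau$, and let $(w_0,x_0)\in C$. We choose an open neighbourhood $V\subset C$ of this point and a continuous selection $y_V$ of $L$.

If $x_0\notin L(w_0)$, choose $V$ so that $x\notin L(w)$ for all $(w,x)\in V$, and put $y_V(w)=\proj_{L(w)}(0)$. If $x_0\in L(w_0)$, then, as $(w_0,x_0)\notin\SVIP(T,L)$, the minimax theorem gives $y_0\in L(w_0)$ with $\inner{x^*}{y_0-x_0}<0$ for all $x^*\in T(w_0,x_0)$. Put $y_V(w)=\proj_{L(w)}(y_0)$. By upper hemicontinuity of $T$, we can choose $V$ so that
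\begin{equation}\label{eq:descent}
\inner{x^*}{y_V(w)-x}<0\quad\text{for all }(w,x)\in V\text{ and }x^*\in T(w,x).
\end{equation}

Gluing the maps $y_V$ by a partition of unity gives a continuous map $y$ on $C$ with $y(w,x)\in L(w)$. We claim that $y(w,x)\neq x$. This is clear if $x\notin L(w)$. Otherwise only sets $V$ of the second kind contain $(w,x)$, and the claim follows from~\eqref{eq:descent}. Define
\[
\rho(w,x)=\frac{x-y(w,x)}{|x-y(w,x)|}.
\]
Since $y$ is bounded, $\rho$ is homotopic to $x/|x|$ on a large sphere. Thus $\rho\circ\beta_\tau$ is a homotopy equivalence.

Conversely, suppose that $\rho$ is given. Then $C$ is not contractible, so $\Gamma_\tau\neq\emptyset$. Let $B$ be a closed ball centred at $0$ whose interior contains $X$. After composing with a reflection if necessary, $\rho$ is homotopic to $x/|x|$ on $W\times\partial B$. By Borsuk's homotopy extension theorem, we may assume that it equals $x/|x|$ there. Let $L\equiv B$, and let $T=\dist(\cdot,\Gamma_\tau)\rho$ on $C$ and $T=0$ on $\Gamma_\tau$. This map is continuous. No point with $x\in\partial B$ belongs to $\SVIP(T,L)$, as is seen by testing $y=0$. So $\SVIP(T,L)$ is the zero set of $T$, which is $\Gamma_\tau$.

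The last assertion holds because $\beta_\tau$ is then injective in every homology theory.
\end{proof}

Next we consider a fixed group of players.

\begin{theorem}\label{thm:finite}
For types $\tau_1,\dots,\tau_k$, not necessarily distinct, the following are equivalent:
\begin{enumerate}
\item every game formed by $k$ players of types $\tau_1,\dots,\tau_k$ and finitely many players of variational types has a generalized Nash equilibrium;
\item the same holds when the additional players are imitators;
\item $\beta_{\tau_1}\wedge\dots\wedge\beta_{\tau_k}$ is not stably null.
\end{enumerate}
\end{theorem}
\begin{proof}
By Remark~\ref{rem:classical}, {\it 1.} implies {\it 2.}

Assume {\it 3.}, and consider a game as in {\it 1.} Let $W$, $X\subset\R^n$ and $\Gamma$ be the products over all its players, and let $\beta$ be the associated map. If $\tau$ is variational and $f\wedge\beta_\tau$ is stably null, then composing with $\mathrm{id}\wedge\rho$ shows that $f$ is stably null. Hence, by Proposition~\ref{prop:product}, $\beta$ is not null-homotopic. Let $g:X\to W$ be given by the signal maps. If the game had no equilibrium, then
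\[
x\mapsto(g(\proj_X(x)),x)
\]
would map all of $\R^n$ into $C$. Its restriction to a large sphere is a homotopy equivalence from that sphere to $C^\infty$. So $\beta$ would be null-homotopic, a contradiction. This proves {\it 1.}

Now assume that {\it 3.} fails. Let $W$, $X\subset\R^n$, $\Gamma$ and $\beta$ refer to the product of the $k$ given types. By Proposition~\ref{prop:product}, $\Sigma^l\beta$ is null-homotopic for some $l\geq1$. Replace $X$ by $X\times\{0\}\subset\R^{n+l}$ and $\Gamma$ by $\Gamma\times\{0\}$. This changes no game. By Proposition~\ref{prop:product}, it replaces $\beta$ by $\Sigma^l\beta$, since the map of the added factor is the identity of $\R^l\setminus\{0\}$. We may therefore assume that $\beta$ itself is null-homotopic.

Choose $w_0\in W$ and a cube $Q=[-R,R]^n$ whose interior contains $X$. The map $z\mapsto(w_0,z)$ from $\partial Q$ to $C$ factors through $\beta$. So it extends to a continuous map
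\[
(\omega,\xi):Q\to C,\qquad \xi(z)=z\ \text{ for }z\in\partial Q.
\]
Add $2n$ imitators, and collect their strategies in two vectors $u,u'\in[-1,1]^n$. Write $z=Ru'$, and let $x\in X$ be the profile of the original players. The signals are as follows:
\begin{itemize}
\item the $i$th original player receives the $W_i$-component of $\omega(z)$;
\item the player who controls $u'_j$ receives $u_j$;
\item the player who controls $u_j$ receives the $j$th coordinate of $R^{-1}\proj_Q(z+x-\xi(z))$.
\end{itemize}
No signal depends on the strategy of its receiver. At an equilibrium we would have
\[
(\omega(z),x)\in\Gamma\qquad\text{and}\qquad z=\proj_Q(z+x-\xi(z)).
\]
If $z\in\partial Q$, the second equation gives $z=\proj_Q(x)=x$, which is impossible because $x$ is interior to $Q$. So $z$ is interior to $Q$, and the same equation gives $x=\xi(z)$. But then $(\omega(z),x)\in C$. Hence this game has no equilibrium, and {\it 2.} fails.
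\end{proof}

In a domain, each type may be used any number of times. This is what brings in the nilpotence theorem.

\begin{theorem}\label{thm:domain}
A set $\D$ of types containing the imitator is a domain of existence if, and only if,
\[
\bigcap_{\tau\in\D}\sigma(\tau)\neq\emptyset.
\]
\end{theorem}
\begin{proof}
Suppose that $\lambda$ lies in the intersection, and let $\tau_1,\dots,\tau_k\in\D$. By Proposition~\ref{prop:support}, $\lambda\in\sigma(\beta_{\tau_1}\wedge\dots\wedge\beta_{\tau_k})$, so this map is not stably null. By Theorem~\ref{thm:finite}, every game with these types has an equilibrium.

Suppose that the intersection is empty. The supports are closed and $\Lambda$ is compact, so there are $\tau_1,\dots,\tau_k\in\D$ whose supports have no common point. By Proposition~\ref{prop:support}, $(\beta_{\tau_1}\wedge\dots\wedge\beta_{\tau_k})^{\wedge j}$ is stably null for some $j$. Theorem~\ref{thm:finite} then gives a game without equilibrium, formed by imitators and $j$ players of each type $\tau_i$.
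\end{proof}

\subsection{The Maximal Domains}

It remains to decide which indices $\lambda$ are really needed. We first construct players with prescribed supports.

\begin{proposition}\label{prop:realize}
Let $Y$ be a compact polyhedron and let $f:S^{n-1}\to Y$ be continuous and non-constant. There is a type $\tau_f$ of dimension $n$, with a constant constraint map and a continuous utility, such that $f$ and $\beta_{\tau_f}$ factor through each other up to homotopy. In particular, $\sigma(\tau_f)=\sigma(f)$.
\end{proposition}
\begin{proof}
Embed $Y$ in a closed Euclidean ball $W$. Let $X$ be the unit ball of $\R^n$ and $K\equiv X$. Consider the closed set
\[
A=(Y\times\{0\})\cup\{(f(z),sz):|z|=1,\ 0\leq s\leq1\}\cup(W\times\{x:|x|\geq1\}).
\]
Define $r:A\to Y$ by $r(w,x)=w$ on the first two pieces and $r(w,x)=f(x/|x|)$ on the third. This map is well defined and continuous. Since $Y$ is a polyhedron, $r$ extends to an open neighbourhood $O$ of $A$ in $W\times\R^n$.

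Write $\delta=\dist(\cdot,A)$. For each $w$ there is a unit vector $z$ with $f(z)\neq w$, and then $\delta(w,z/2)>0$. The set $W$ and the complement of $O$ are compact. So there is $\varepsilon>0$ such that $\{\delta<\varepsilon\}\subset O$ and $\max_{x\in X}\delta(w,x)\geq\varepsilon$ for all $w$. Let $\tau_f$ have the utility $\min\{\varepsilon,\delta\}$. Then $\Gamma_{\tau_f}=\{\delta\geq\varepsilon\}$, and hence $A\subset C\subset O$.

The map $e(z)=(f(z),2z)$ is a homotopy equivalence from $S^{n-1}$ to $C^\infty$, and $r\circ\beta_{\tau_f}\circ e=f$. On the other hand, the maps $z\mapsto(f(z),sz)$, $0\leq s\leq2$, form a homotopy in $C$ from $i\circ f$ to $\beta_{\tau_f}\circ e$, where $i(y)=(y,0)$.
\end{proof}

Fix a prime $p$, and let $Y_N$ be the lens space obtained by dividing $S^{2N+1}\subset\C^{N+1}$ by the $p$th roots of unity. For $N\geq1$, consider the quotient map and the inclusion
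\[
a_{p,N}:S^{2N-1}\to Y_{N-1},\qquad b_{p,N}:S^1\cong Y_0\hookrightarrow Y_N.
\]
Proposition~\ref{prop:realize} turns them into types of dimensions $2N$ and $2$, respectively. Put
\[
\Lambda_{p,N}=\{(p,h):1\leq h\leq\infty,\ p^h>N\}.
\]

\begin{proposition}\label{prop:lens}
We have $\sigma(b_{p,N})=\Lambda_{p,N}$ and $\sigma(a_{p,N})=\Lambda\setminus\Lambda_{p,N}$.
\end{proposition}
\begin{proof}
By (K1) we may compute in cohomology. Fix $\lambda$ and let $d$ be as in (K2), so that $\lambda\in\Lambda_{p,N}$ means $d>N$. The space $Y_N$ is the circle bundle of $\gamma^{\otimes p}$ over $\CP^N$. Its Gysin sequence
\[
E^*(\CP^N)\longrightarrow E^*(Y_N)\xrightarrow{\ \partial\ }E^{*-1}(\CP^N)\xrightarrow{[p](t)}E^{*+1}(\CP^N)
\]
shows that the image of $\partial$ is the annihilator of $t^d$ in $E^*[t]/(t^{N+1})$.

The domains of the two maps are also circle bundles: $Y_0$ lies over a point, and $S^{2N-1}$ is the circle bundle of $\gamma$ over $\CP^{N-1}$. For both of them the kernel of $\partial$ consists of the constants. Thus, for $f=a_{p,N}$ or $f=b_{p,N}$, we have $\lambda\in\sigma(f)$ if and only if $\partial\circ f^*\neq0$.

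By naturality, $\partial\circ b_{p,N}^*$ is $\partial$ followed by evaluation at $t=0$. The annihilator of $t^d$ contains an element with non-zero constant term exactly when $d>N$. This proves the first formula.

The map $a_{p,N}$ is the fibrewise $p$th power $\gamma\to\gamma^{\otimes p}$. It pulls the Thom class of $\gamma^{\otimes p}$ back to $[p](t)/t$ times that of $\gamma$, as one sees by restricting to the zero section over $\CP^\infty$, where $t$ is not a zero divisor. So the image of $\partial\circ a_{p,N}^*$ is $t^{d-1}$ times the annihilator of $t^d$ in $E^*[t]/(t^N)$. If $d\leq N$, it contains $t^{d-1}t^{N-d}\neq0$. If $d>N$, it is zero.
\end{proof}

The dimension of the types given by $a_{p,p^h}$ cannot be lowered.

\begin{proposition}\label{prop:low}
Let $\tau$ be a type of dimension $n$.
\begin{enumerate}
\item If $n=1$ and $\sigma(\tau)\neq\emptyset$, then $\tau$ is variational.
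\item If $(p,h)\in\sigma(\tau)$ and $n<2p^h$, then $(p,\infty)\in\sigma(\tau)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The path components of $C$ are open. If $n=1$ and $\sigma(\tau)\neq\emptyset$, the two components of $C^\infty$ lie in different path components of $C$. A locally constant map $\rho:C\to S^0$ separates them, and Theorem~\ref{thm:variational} applies.

For the second claim we may thus assume $n\geq2$ and $h<\infty$. Then $C^\infty$ lies in one path component $C_0$ of $C$. As $C_0$ is a retract of $C$, we can compute the support in $C_0$. By (K3) there is an exact sequence
\[
\widetilde{k(h)}_{n+1-2p^h}(C_0)\longrightarrow\widetilde{k(h)}_{n-1}(C_0)\longrightarrow\tilde H_{n-1}(C_0;\F_p).
\]
The first group vanishes, because $k(h)$ is connective, $C_0$ is connected and $n+1-2p^h\leq0$. The class of $\beta_\tau$ in the middle group is non-zero, since its image in $K(h)$-homology is non-zero. Hence its image in mod $p$ homology is non-zero as well.
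\end{proof}

We can now state the classification. For $1\leq n\leq\infty$ and $\lambda\in\Lambda$, let $\D^n_\lambda$ be the set of types $\tau$ of dimension at most $n$ with $\lambda\in\sigma(\tau)$. The value $n=\infty$ means that the dimension is unrestricted. Put
\[
\Lambda^{(n)}=\{0\}\cup\{(p,\infty):p\text{ prime}\}\cup\{(p,h):2p^h\leq n\},
\]
so that $\Lambda^{(\infty)}=\Lambda$.

\begin{theorem}\label{thm:main}
Consider the domains of existence that consist of types of dimension at most $n$. Each of them is contained in a maximal one. Moreover:
\begin{enumerate}
\item for $n=1$ there is only one maximal domain, the set of variational types of dimension one;
\item for $2\leq n\leq\infty$, the map $\lambda\mapsto\D^n_\lambda$ is a bijection from $\Lambda^{(n)}$ onto the set of maximal domains.
\end{enumerate}
Every maximal domain contains all variational types of dimension at most $n$.
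\end{theorem}
\begin{proof}
By Theorems~\ref{thm:variational} and~\ref{thm:domain}, each $\D^n_\lambda$ contains the variational types of dimension at most $n$ and is a domain of existence. By Theorem~\ref{thm:domain}, every domain under consideration lies in some $\D^n_\lambda$. The first part of Proposition~\ref{prop:low} settles the case $n=1$, and the second part shows that we can always take $\lambda\in\Lambda^{(n)}$.

Let $n\geq2$. It remains to prove that $\D^n_\lambda\not\subset\D^n_\mu$ for distinct $\lambda,\mu\in\Lambda^{(n)}$. By Propositions~\ref{prop:realize} and~\ref{prop:lens}, the type $\tau_f$ belongs to $\D^n_\lambda\setminus\D^n_\mu$ for the following choice of $f$:
\[
\begin{array}{llll}
\lambda&\mu&f&\text{dimension of }\tau_f\\ \hline
0&(p,h')&a_{p,1}&2\\
(p,h)\quad&0,\text{ or }(q,h')\text{ with }q\neq p\quad&b_{p,1}&2\\
(p,h)&(p,h')\text{ with }h'<h&b_{p,p^{h'}}\quad&2\\
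(p,h)&(p,h')\text{ with }h'>h&a_{p,p^h}&2p^h.
\end{array}
\]
In the last row $h$ is finite, so $2p^h\leq n$ because $\lambda\in\Lambda^{(n)}$.
\end{proof}

The next example shows that even the intersection of all maximal domains contains types that are not variational.

\begin{example}
Let $f:S^2=\CP^1\hookrightarrow\CP^2$. By (K2), $\sigma(f)=\Lambda$. So the three-dimensional type $\tau_f$ can be added to any domain of existence. If it were variational, Theorem~\ref{thm:variational} and Proposition~\ref{prop:realize} would give a map $\CP^2\to S^2$ of degree $\pm1$ on $\CP^1$. This is impossible, since the generator of $H^2(\CP^2;\mathbb Z)$ has non-zero square.
\end{example}

\subsection{An Existence Result}

For concrete players it is convenient to compute supports on the best reply graph itself. Let $\partial W$ be the relative boundary of $W$, and put $\partial\Gamma=\Gamma\cap(\partial W\times\R^n)$. Let $\pi:(\Gamma,\partial\Gamma)\to(W,\partial W)$ be the projection. We write $\check E^*$ for the \v{C}ech version of $E^*$, which agrees with $E^*$ on finite CW pairs.

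\begin{proposition}\label{prop:dual}
We have $\lambda\in\sigma(\tau)$ if, and only if, $\pi^*:E^*(W,\partial W)\to\check E^*(\Gamma_\tau,\partial\Gamma_\tau)$ is non-zero.
\end{proposition}
\begin{proof}
The space $M=W\times\R^n$ is a contractible manifold with boundary. For compact $\Gamma\subset M$, Alexander--Lefschetz duality~\cite[Part~III, \S10]{Adams} gives isomorphisms
\[
\tilde E_{q-1}(M\setminus\Gamma)\cong E_q(M,M\setminus\Gamma)\cong\check E^{\dim M-q}(\Gamma,\partial\Gamma),
\]
natural with respect to inclusions of compact sets. Apply this to $\Gamma_\tau\subset W\times X$.
\end{proof}

\begin{remark}
Suppose that all best reply sets of $\tau$ are non-empty and \v{C}ech acyclic over $\Q$, respectively over $\F_p$. The Vietoris--Begle theorem then gives $0\in\sigma(\tau)$, respectively $(p,\infty)\in\sigma(\tau)$. Thus the homological conditions recalled in the introduction correspond to the indices of height $0$ and $\infty$.
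\end{remark}

\begin{example}\label{ex:three}
In each of the following types $K\equiv X$.

(a) Let $W=X$ be the unit disc of $\C$, with utility $-|x^2-w|$. Then $\Gamma$ is a disc and $\pi$ has degree two. So the support is $\Lambda\setminus\Lambda_{2,1}$.

(b) Let $W=X$ be the unit disc of $\C$, with utility
\[
\theta_1(w,x)=|x|^2+\re(\bar xw^2).
\]
Then $\Gamma=\{(s\zeta,\zeta^2):|\zeta|=1,\ 0\leq s\leq1\}$ is a M\"obius band. The map $\Gamma/\partial\Gamma\to W/\partial W$ is the pinch map in the cofibre sequence $\mathbb{RP}^2\to S^2\xrightarrow{2}S^2$. It is non-zero in reduced $E$-cohomology exactly when $2=0$ in $E_*$. So the support is $\Lambda_{2,1}$.

The types (a) and (b) are those of the game~\eqref{eq:intro}. Their supports are non-empty and disjoint, which explains the behaviour announced there.

(c) Fix $N\geq1$. Let $W$ be the Euclidean unit ball in the space $V$ of complex symmetric matrices of order $N+1$. Let $X$ be the set of positive semidefinite Hermitian matrices of that order with trace one, and take the utility
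\[
\theta_2(w,x)=\tr(x^2)-\tr(wxw^*\bar x).
\]
The second trace is non-negative on $X$. The first is at most $1$, with equality only if $x=zz^*$ for a unit vector $z$, and then the second equals $|z^{T}wz|^2$. So the best replies to $w$ are the points of the non-empty quadric $\{z^{T}wz=0\}\subset\CP^N$.

Evaluation of quadratic forms is a surjective bundle map from $\CP^N\times V$ to the dual $\ell$ of $\gamma^{\otimes2}$, and $\Gamma$ is the disc bundle of its kernel $\eta$. The generator of $E^*(W,\partial W)$ gives the Thom class of the trivial bundle $\eta\oplus\ell$. So $\pi^*$ sends it to the Thom class of $\eta$ times the Euler class of $\ell$, and the latter is a unit times $[2](t)$. By (K2), the support is $\Lambda\setminus\Lambda_{2,N}$.
\end{example}

We close with an extension of the theorems of~\cite{AD} and~\cite{BCG} whose statement involves no algebraic topology.

\begin{corollary}\label{cor:quadratic}
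Consider a game, with arbitrary continuous signal maps, in which each player is of one of the following kinds:
\begin{enumerate}
\item a player as in Remark~\ref{rem:classical};
\item a player as in Example~\ref{ex:three}(b), with utility $\theta_1$;
\item a player as in Example~\ref{ex:three}(c), with utility $\theta_2$ and matrices of order three.
\end{enumerate}
Then the game has a generalized Nash equilibrium. The statement is false for matrices of order two.
\end{corollary}
\begin{proof}
The three supports are $\Lambda$, $\Lambda_{2,1}$ and $\Lambda\setminus\Lambda_{2,2}$, and their intersection is $\{(2,1)\}$. For matrices of order two the last support is $\Lambda\setminus\Lambda_{2,1}$, and the intersection is empty. Both claims follow from Theorem~\ref{thm:domain}.
\end{proof}

\begin{remark}
The domain in Corollary~\ref{cor:quadratic} lies in only one maximal domain, that of mod $2$ complex $K$-theory. Ordinary cohomology misses it already when there is one player of each of the last two kinds. For the product of their graphs, the integral class given by $\pi^*$ is the cross product of a class of order two with a class divisible by two. Hence $\pi^*$ vanishes for every coefficient group.
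\end{remark}

\end{document}
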